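\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{A Sharp Observation Threshold for Sequentially Rational Play of Nonatomic Equilibria in Large Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an equilibrium of a multi-period nonatomic game survives among $n$ sequentially rational players who privately observe one another. States, actions, and the horizon are finite. Payoffs are continuous in the population distribution, and transitions are Lipschitz in it with supports that do not depend on it. Each player overlooks each rival for the whole game, independently with probability $\eta$, and receives arbitrary signals about the remaining players. If $\eta$ is at least a large enough multiple of $(\log n)/n$, every nonatomic equilibrium is approximated by a profile that is $\epsilon$-optimal after every private history. Suppose also that the equilibrium is strict, and that actions are seen only through states whose supports they do not affect. Then there is an exact sequential equilibrium in which, except with exponentially small probability, all players follow it throughout. For this exact statement, the order $(\log n)/n$ is sharp at every finite horizon of two or more periods, while the sharp order for one period is $1/n$. With an infinite discounted horizon, no fixed $\eta<1$ suffices for all games.

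\medskip
\noindent{\bf Keywords:} Nonatomic Game; Sequential Equilibrium; Private Observation; Contagion; Hypercontractivity

\noindent{\bf MSC Codes:} 91A15; 91A16; 91A27; 60E15
\end{abstract}

\section{Introduction}\label{intro}

We determine how much independent imperfection in players' observations is needed for strict equilibria of a multi-period nonatomic game (NG) to survive as exact equilibrium outcomes of its large finite counterparts, however the observations are otherwise organized.

An NG equilibrium tells a player what to do as a function of the date and his own state. Yang \cite{Y17} showed that such a rule causes little regret in a large finite game, when regret is averaged over the states of the other players. In his Section 9.1, he introduced arbitrary maps describing what players observe about one another, and argued that his theorems make these details immaterial. This is the main attraction of the NG approach. An analyst of dynamic price competition rarely knows what each firm learns about its rivals' inventories, and would like a prediction that does not depend on it.

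Average regret does not settle the matter. With exponentially small probability, a player sees that the population is far from its NG path, and he then abandons the NG rule. So does a player who suspects that others have seen this, and so does one who suspects that others suspect it. Such reasoning can travel all the way to typical observations. The finite population thus supplies the rare event that starts a contagion, with no perturbation of payoffs.

We show that very little noise stops the contagion. Let each of $n$ players overlook each rival independently with probability $\eta$. His signals about the remaining players are arbitrary. They may be coarse, delayed, labeled by identity, and different in kind from player to player. We work with finite state and action spaces, continuous payoffs, and Lipschitz transitions whose supports do not depend on the population. For exact equilibria, we also require that actions be seen only through states and not affect those supports. The table gives the condition under which every strict NG equilibrium survives under every such observation scheme.

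\begin{center}
\begin{tabular}{l|l}
Horizon & Condition\\ \hline
one period & $n\eta\to\infty$, necessary and sufficient\\
finite, at least two periods & $n\eta/\log n\to\infty$, necessary and sufficient\\
infinite, discounted & no fixed $\eta<1$ is sufficient
\end{tabular}
\end{center}

Sufficiency is Theorem~\ref{main}. It delivers an exact sequential equilibrium in which the chance that anyone ever leaves the NG rule is exponentially small. Theorem~\ref{approx} removes strictness and lets actions be observed, at the price of $\epsilon$-optimality after every private history. Theorem~\ref{sharp} proves necessity, even for Nash equilibria, and Theorem~\ref{stat} treats the infinite horizon. The positive results rest on Proposition~\ref{expand}: when an exponentially rare event occurs in the interacting population, an observer who misses a sufficiently large multiple of $\log n$ random players will typically not believe it.

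Section~\ref{lit} reviews earlier work. Sections~\ref{ng} and~\ref{fin} describe the two types of games, and Section~\ref{rare} presents the estimate on rare events. Section~\ref{eq} contains the main results, and Section~\ref{cond} their sharpness. Section~\ref{stationary} concerns the stationary case, and Section~\ref{concl} concludes. Proofs are in the appendices.

\section{Literature Survey}\label{lit}

The NG we study goes back to Jovanovic and Rosenthal \cite{JR88}, and is now often called a discrete-time mean field game. Approximate equilibria of finite games were built from NG equilibria by Yang \cite{Y17} and by Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18}; see Lacker \cite{L20} for closed-loop games in continuous time. Closest to our aim is Kalai \cite{K04}. He proved that equilibria of large one-shot semi-anonymous games remain approximate Nash equilibria under a wide range of changes to the extensive form. These results allow a player to behave suboptimally after unlikely observations, which is where the contagion above begins.

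Exact equilibria have been studied under particular information structures. With full observation of states, Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL19} proved their convergence under monotonicity. H\"ofer, Soner, and Y{\i}lmaz \cite{HSY25} proved convergence of Markov perfect equilibria in discrete games with short horizons. Nutz, San Martin, and Tan \cite{NST20} found mean field equilibria of a stopping game that are not limits of exact equilibria. Our positive results need neither monotonicity nor a short horizon, and they are uniform over private observation schemes. We know of no earlier result of this kind, nor of the logarithmic threshold.

Contagion through higher-order beliefs is due to Rubinstein \cite{R89} and Carlsson and van Damme \cite{CD93}, and our counterexamples use Rubinstein's overlapping signals. Monderer and Samet \cite{MS89} identified common belief as the property that prevents it. Kajii and Morris \cite{KM97} showed that even a strict equilibrium can be destroyed by unlikely payoff perturbations, and obtained positive results by bounding the total probability that a contagion reaches. We follow that general plan, but our bound comes from observation noise and places no dominance condition on payoffs. Takahashi and Tercieux \cite{TT20} studied robustness in sequential games under almost common certainty of payoffs.

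Cripps, Ely, Mailath, and Samuelson \cite{CEMS08} gave conditions under which long private samples create common belief about a parameter. Rospuskova, Tamuz, and Zhang \cite{RTZ26} studied a related question on networks. Steiner and Stewart \cite{SS11} showed that communication can destroy common learning, and Angeletos and Werning \cite{AW06} that signals generated by aggregate behavior can change the equilibria of a coordination game. Our two-period counterexample draws on both ideas. Finally, we use the hypercontractive inequality in the form given by Diaconis and Saloff-Coste \cite{DS96}. Bogdanov and Mossel \cite{BM11} used hypercontractivity to limit agreement on rare events between noisy observers of independent bits. Proposition~\ref{expand} carries this principle to interacting populations.

\section{The Nonatomic Game}\label{ng}

\subsection{Game Primitives}

There are periods $t=1,\dots,T$, a finite state space $S$, a finite action space $X$, and an initial distribution $\sigma_1\in{\cal P}(S)$. Distances between distributions are measured by the $\ell^1$-norm $\|\cdot\|$. Consider a player in state $s$ who takes action $x$ while his rivals' joint state-action distribution is $\tau$. He earns $f_t(s,x,\tau)$, and moves to state $s'$ with probability $g_t(s,x,\tau|s')$. He maximizes the expected sum of his earnings.

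\begin{assumption}\label{a1}
Each $f_t$ is continuous in $\tau$, each $g_t$ is Lipschitz in $\tau$, and the support of $g_t(s,x,\tau|\cdot)$ does not depend on $\tau$.
\end{assumption}

For exact equilibria we add the following.

\begin{assumption}\label{a2}
The support of $g_t(s,x,\tau|\cdot)$ does not depend on $x$.
\end{assumption}

Supports may depend on $s$, so permanent types are allowed. By compactness, Assumption~\ref{a1} gives a $\gamma\in(0,1/2)$ that bounds from below all positive values of $\sigma_1$ and the $g_t$.

\subsection{Equilibria in NG}

A policy $\chi=(\chi_1,\dots,\chi_T)$ consists of kernels from $S$ to $X$. It generates the deterministic environments
\[
\tau_t(s,x)=(\sigma_t\otimes\chi_t)(s,x)=\sigma_t(s)\chi_t(s|x),\qquad
\sigma_{t+1}(s')=\sum_{s,x}\tau_t(s,x)g_t(s,x,\tau_t|s').
\]
Its values are given by $v_{T+1}=0$ and
\[
Q_t(s,x)=f_t(s,x,\tau_t)+\sum_{s'}g_t(s,x,\tau_t|s')v_{t+1}(s'),\qquad
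v_t(s)=\sum_x\chi_t(s|x)Q_t(s,x).
\]
As in \cite{Y17}, $\chi$ is an {\em NG equilibrium} if $v_t(s)=\max_xQ_t(s,x)$ for all $t$ and $s$. It is {\em strict} if each maximizer is unique, and we then denote that action by $\chi_t(s)$.

\section{The $n$-player Game}\label{fin}

The $n$ players draw their initial states independently from $\sigma_1$. In period $t$, player $i$ has state $s_{it}$, takes action $x_{it}$, and faces the empirical state-action distribution $\tau_{-i,t}$ of his $n-1$ rivals. His payoff and transition are given by $f_t$ and $g_t$. Transitions are conditionally independent across players.

\begin{definition}\label{scheme}
An {\em observation scheme at rate $\eta$} gives each player $i$ a {\em blind set} $B_i$ and a finite-valued private seed $\omega_i$, both drawn once before play. The set $B_i$ contains each rival independently with probability $\eta$. All blind sets and seeds are independent of one another and of the game's other randomness. Before acting in period $t$, player $i$ receives a signal. It is an arbitrary function of $B_i$, $\omega_i$, and the states through period $t$ and actions through period $t-1$ of the players outside $B_i$. The function may depend on $n$, $i$, and $t$. The scheme is {\em state-based} if signals do not take actions as arguments.
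\end{definition}

A player's {\em history} consists of his own states, signals, and past actions, and a strategy assigns a mixed action to each history. Payoffs are not separately observed. This defines a finite extensive game with perfect recall, and we use sequential equilibrium in the sense of Kreps and Wilson \cite{KW82}.

A seed can be used to enlarge a blind set. Hence {\em a scheme at rate $\eta$ is also a scheme at every lower rate}. At rate $0$, the definition includes all the observation maps of \cite[Section 9.1]{Y17}. At a positive rate, it includes the same maps applied to slightly incomplete data. It also covers readings of states that are independently replaced by random ones with probability $p$ in each period; here one can take $\eta=p^T$.

\section{Beliefs about Rare Events}\label{rare}

Let all $n$ players follow a pure policy $\chi$. Write $Z_t=(s_{1t},\dots,s_{nt})$ and $Z=(Z_1,\dots,Z_T)$. Let $B$ contain each player independently with probability $\eta$, independently of $Z$. Let $Z_{-B}$ denote the state paths of the players outside $B$. For a function $\psi$ of $Z$, put
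\[
N_\eta(\psi)=E\big[(E[\psi\mid B,Z_{-B}])^2\big].
\]
If $\psi$ is the indicator of an event, then $N_\eta(\psi)/E\psi$ is the average probability that the observer assigns to the event when it occurs.

\begin{proposition}\label{expand}
Let Assumption~\ref{a1} hold, and fix a pure policy and $a>0$. There are $c,d>0$ such that, for all large $n$, all $\eta$ with $1\le n\eta\le\sqrt n$, and all $[0,1]$-valued $\psi$ with $E\psi\le e^{-an}$,
\[
N_\eta(\psi)\le n^{d}e^{-cn\eta}\,E\psi .
\]
\end{proposition}

For independent players this follows from hypercontractivity. With interaction, overlooked players leave traces in the later states of everyone else. The proof locates a period whose randomness is much more atypical than that of all later periods. The later traces are then too faint to make up for what the observer missed.

\section{NG and Finite-game Equilibria}\label{eq}

\subsection{Main Transient Result}

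\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\chi$ be a strict NG equilibrium. There are $C,a_0>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every state-based scheme at a rate
\[
\eta\ge C\,\frac{\log n}{n},
\]
the $n$-player game has a sequential equilibrium under which
\[
\Pr\big(x_{it}=\chi_t(s_{it})\text{ for all $i$ and $t$}\big)\ge1-e^{-a_0n}.
\]
When $T=1$, it is enough that $\eta\ge C/n$.
\end{theorem}

The constants do not depend on the scheme. The proof separates two reasons for leaving $\chi$. A player may infer that a rival has already left it. This multiplies the probability of a departure by at most a polynomial factor per period. He may also fear a present or future departure, or an atypical population. By Proposition~\ref{expand}, such fear is less likely than its object by a factor $n^{O(1)}e^{-cn\eta}$. When $n\eta\ge C\log n$, the second effect outweighs the first over the whole horizon.

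\subsection{General Equilibria and Observed Actions}

The next result needs neither strictness nor Assumption~\ref{a2}, and signals may depend on actions.

\begin{theorem}\label{approx}
Let Assumption~\ref{a1} hold, let $\chi$ be any NG equilibrium, and let $\epsilon>0$. There are $C$ and $n_0$ such that, for every $n\ge n_0$ and every scheme at a rate $\eta\ge C(\log n)/n$, some completely mixed strategy profile satisfies the following.

(i) Conditional on any one of his histories, no player can gain more than $\epsilon$ by changing his continuation strategy.

(ii) With probability at least $1-\epsilon$, the empirical state-action distribution is within $\epsilon$ of $\tau_t$ in every period $t$.
\end{theorem}

Since the profile is completely mixed, all beliefs in (i) come from Bayes' rule.

Both theorems also hold if each blind set is drawn uniformly among the sets of $k$ rivals, with $k/(2n)$ in the role of $\eta$; see the end of Appendix~\ref{app-eq}. They therefore cover players who sample rivals at random, afresh in each period, as long as the total number of draws is at most $n-1-k$.

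\section{The Condition in Theorem~\ref{main}}\label{cond}

In our examples $X=\{0,1\}$, and action $1$ is called an {\em attack}.

\begin{theorem}\label{sharp}
Let $C>0$. Each game below satisfies Assumptions~\ref{a1} and~\ref{a2}, and has ``never attack'' as a strict NG equilibrium.

(i) There is a one-period game with the following property for all large $n$. If $\eta=C/n$ and each player sees his blind set and all states outside it, then in every Nash equilibrium all players attack with probability one.

(ii) There are a two-period game and $c_0>0$ with the following property for all large $n$. Under some state-based scheme at rate $C(\log n)/n$, the expected share of players who ever attack is at least $c_0$ in every Nash equilibrium.
\end{theorem}

The game in (i) has $S=\{0,1\}$, uniform $\sigma_1$, and, for a large constant $L$,
\begin{equation}\label{one}
f_1(s,x,\tau)=x\big[L\,V(\tau)-1\big],\qquad V(\tau)=\tau(x=1)+\big(\tau(s=1)-\tfrac12\big)^+ .
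\end{equation}
If players see no rivals, never attacking is an equilibrium for large $n$. If they see all rivals, it is an equilibrium to attack only when the share of ones exceeds $1/2+1/(2L)$. Thus the NG prediction survives at both extremes, and fails when players see all but a few rivals.

Part (ii) uses a dynamic effect. A share $n^{-1/20}$ of first-period attackers is irrelevant to payoffs. But it shifts everyone's transitions, so it can be detected from a small group that blind sets almost never touch. A contagion runs along this endogenous signal in the second period. Anticipating it, more players attack in the first period, and the argument repeats.

Say that rates $(\eta_n)$ {\em preserve strict equilibria at horizon $T$} if the following holds. For every $T$-period game satisfying Assumptions~\ref{a1} and~\ref{a2}, every strict NG equilibrium $\chi$, and all state-based schemes at these rates, there are Nash equilibria in which the expected share of players who ever leave $\chi$ tends to zero.

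\begin{corollary}\label{iff}
Rates $(\eta_n)$ preserve strict equilibria at horizon $1$ if and only if $n\eta_n\to\infty$. They do so at a horizon $T\ge2$ if and only if $n\eta_n/\log n\to\infty$. The same is true with sequential equilibria in place of Nash equilibria.
\end{corollary}

\section{The Stationary Case}\label{stationary}

Now let the horizon be infinite, with $f_t=\alpha^{t-1}f$ and $g_t=g$. A stationary NG equilibrium is a time-independent policy together with an initial distribution that it leaves invariant, such that the policy is optimal at every state. Strictness is defined as before. Yang \cite[Theorem 4]{Y17} extended his average-regret bound to this case by truncating the horizon. Theorem~\ref{main} has no such extension.

\begin{theorem}\label{stat}
For every $\alpha\in(0,1)$ and $\eta\in[0,1)$, there is a stationary game satisfying Assumptions~\ref{a1} and~\ref{a2} with the following properties. ``Never attack'' is a strict stationary NG equilibrium. For all large $n$, there is a state-based scheme at rate $\eta$ under which, in every Nash equilibrium, all players attack with probability one in each of the first $n-1$ periods.
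\end{theorem}

Over a long time, the path of a single player produces exponentially rare events, and everyone who does not overlook him can agree on them. These events carry a contagion at a distant date, which then unravels back to the first period.

\section{Concluding Remarks}\label{concl}

Over a finite horizon and under our assumptions, logarithmically many overlooked rivals make the remaining details of observation irrelevant to the survival of a strict NG equilibrium. No smaller order does so for all games with two or more periods. Our positive results assert the existence of a nearby equilibrium, and the finite game may have other equilibria as well. We do not know whether the logarithm is needed in Theorem~\ref{approx}. It would also be useful to know whether noise that is renewed in every period can restore the link in the stationary case.

\bigskip
\noindent{\bf\Large Appendices}
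\appendix
\numberwithin{equation}{section}

\section{Two Preliminary Lemmas}

\begin{lemma}\label{hyper}
For every $\gamma'\in(0,1/2)$ there is $\nu\in(0,1/2]$ with the following property. Suppose the $n$ players' paths are independent and finite-valued, and each path takes each of its possible values with probability at least $\gamma'$. Then $N_\eta(\psi)\le(E\psi)^{1+\nu\eta}$ for all $\eta\in[0,1)$ and all $[0,1]$-valued $\psi$.
\end{lemma}

\begin{proof}
Let $H_u$ be the reversible semigroup that resamples each path independently at rate one. By \cite[Theorem A.1 and Lemma 3.2]{DS96}, its logarithmic Sobolev constant is at least $\nu=(1-2\gamma')/\log(1/\gamma'-1)\le1/2$. By \cite[Theorem 3.5]{DS96} and duality,
\[
\|H_u\psi\|_2\le\|\psi\|_q,\qquad q=1+e^{-4\nu u}.
\]
Choose $e^{-2u}=1-\eta$. Then $H_{2u}$ is the average over $B$ of the projections $E[\,\cdot\mid Z_{-B}]$. Hence
\[
N_\eta(\psi)=\langle\psi,H_{2u}\psi\rangle=\|H_u\psi\|_2^2\le(E\psi)^{2/q}.
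\]
Finally $q=1+(1-\eta)^{2\nu}\le2-2\nu\eta$, so $2/q\ge1+\nu\eta$.
\end{proof}

\begin{lemma}\label{lln}
Let Assumption~\ref{a1} hold, let all players follow a pure policy, and let $\theta_t$ be the empirical distribution of $Z_t$. For every $\delta>0$ there is $a>0$ such that $P(\max_t\|\theta_t-\sigma_t\|>\delta)\le e^{-an}$ for all large $n$.
\end{lemma}

\begin{proof}
The initial states are independent with law $\sigma_1$. Given $Z_{t-1}$, the coordinates of $Z_t$ are independent, and their average law is within $O(\|\theta_{t-1}-\sigma_{t-1}\|+1/n)$ of $\sigma_t$. Apply Hoeffding's inequality and induction on $t$.
\end{proof}

\section{Proofs of Section~\ref{rare}}

\begin{proof}[Proof of Proposition~\ref{expand}]
The case $T=1$ is Lemma~\ref{hyper}, so let $T\ge2$. Put $k=n\eta$, and take $\nu$ from Lemma~\ref{hyper} with $\gamma'=\gamma^T$.

For an empirical distribution $\theta$ of $n$ states, let $\theta^s=(n\theta-\delta_s)/(n-1)$ if $\theta(s)>0$, and $\theta^s=\theta$ otherwise. The transition kernel into period $u\ge2$ is
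\[
q_u(s,\theta|s')=g_{u-1}\big(s,\chi_{u-1}(s),\theta^s\otimes\chi_{u-1}\,\big|\,s'\big).
\]
Its support does not depend on $\theta$. If $\theta$ and $\theta'$ come from profiles that differ in at most $2k$ players, then on this support
\begin{equation}\label{ratio}
\left|\frac{q_u(s,\theta'|s')}{q_u(s,\theta|s')}-1\right|\le\frac{C_1k}{n}.
\end{equation}
Here $C_1>0$ depends only on the game. Define
\[
C_2=2T|S|^2C_1+TC_1^2,\qquad a_1=\sqrt{a/2},\qquad a_{t+1}=\min\{a_t,\ \nu a_t^2/C_2\}.
\]

{\em Step 1: choosing a period.} Partition the values of $Z$ into classes according to the transition counts
\[
c_u(s,s')=\#\{j:s_{j,u-1}=s,\ s_{ju}=s'\},\qquad u=2,\dots,T.
\]
There are at most $(n+1)^{T|S|^2}$ classes. Fix a class ${\cal Z}$, and put $\varphi=\psi1_{\cal Z}$. The class determines the empirical distributions $\theta_1,\dots,\theta_T$, and hence the numbers
\[
e_u=\max_{s,s'}\big|c_u(s,s')/n-\theta_{u-1}(s)q_u(s,\theta_{u-1}|s')\big|.
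\]
Let $t$ be the last $u\ge2$ with $e_u>a_u$, and let $t=1$ if there is none. Then
\begin{equation}\label{period}
E[\varphi\mid Z_{<t}]\le e^{-2na_t^2},\qquad e_u\le a_{t+1}\quad\text{for all }u>t.
\end{equation}
For $t=1$ the first inequality is the hypothesis on $\psi$. For $t\ge2$ it is Hoeffding's inequality, since the coordinates of $Z_t$ are independent given $Z_{<t}$.

{\em Step 2: comparison with a product measure.} Fix a value $\zeta$ of $Z_{<t}$ that is compatible with ${\cal Z}$, and let $P_\zeta$ be the conditional law. Let $\tilde P$ be the law under which the players continue from $\zeta$ independently, using the kernels $q_u(\cdot,\theta_{u-1}|\cdot)$ frozen at the values determined by ${\cal Z}$. When $t=1$, they start from $\sigma_1$. The two laws have the same support, and they agree at every point of ${\cal Z}$.

Let $z'$ be a point of this support that differs from some point of ${\cal Z}$ in at most $2k$ players' paths. Write $c'_u$ and $\theta'_u$ for its counts and empirical distributions. On the support of the kernel, put
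\[
r_u(s,s')=\frac{q_u(s,\theta'_{u-1}|s')}{q_u(s,\theta_{u-1}|s')}-1 .
\]
The period-$t$ factors of the two laws coincide. For large $n$, (\ref{ratio}) gives $|r_u|\le1/2$, and so
\[
\log\frac{P_\zeta(z')}{\tilde P(z')}=\sum_{u>t}\sum_{s,s'}c'_u\log(1+r_u)\ge\sum_{u>t}\sum_{s,s'}c'_u\,(r_u-r_u^2).
\]
For each $s$ we have $\sum_{s'}q_u(s,\theta_{u-1}|s')r_u(s,s')=0$. By (\ref{period}), $c'_u(s,s')$ is within $na_{t+1}+2k$ of $n\theta_{u-1}(s)q_u(s,\theta_{u-1}|s')$. Using (\ref{ratio}) and $k^2\le n$, we obtain
\begin{equation}\label{density}
\log\frac{P_\zeta(z')}{\tilde P(z')}\ge-T|S|^2(na_{t+1}+2k)\frac{C_1k}{n}-\frac{TC_1^2k^2}{n}\ge-C_2-\nu ka_t^2 .
\end{equation}

{\em Step 3: the second moment.} Fix a set $B$ with $|B|\le2k$. Summing over the values $y$ of $Z_{-B}$,
\[
E_\zeta\big[(E_\zeta[\varphi\mid Z_{-B}])^2\big]=\sum_y\frac{\big(E_\zeta[\varphi1_{Z_{-B}=y}]\big)^2}{P_\zeta(Z_{-B}=y)} .
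\]
Each numerator is unchanged when $P_\zeta$ is replaced by $\tilde P$. If it is nonzero, then (\ref{density}) applies to every completion of $y$. The sum is therefore at most $\exp(C_2+\nu ka_t^2)$ times its counterpart under $\tilde P$. For $|B|>2k$ we use the trivial bound $E_\zeta\varphi$. This case has probability at most $e^{-k/3}$.

Average over $B$, and apply Lemma~\ref{hyper} to $\tilde P$. Since $\tilde E\varphi=E_\zeta\varphi\le e^{-2na_t^2}$, the lemma contributes the factor $e^{-2\nu ka_t^2}$. Thus
\[
E_\zeta\big[(E_\zeta[\varphi\mid B,Z_{-B}])^2\big]\le\big(e^{C_2-\nu ka_t^2}+e^{-k/3}\big)E_\zeta\varphi .
\]
Now average over $\zeta$. By Jensen's inequality, withholding $Z_{<t}$ from the observer can only lower the second moment. Hence $N_\eta(\varphi)\le(e^{C_2}+1)e^{-ck}E\varphi$, where $c=\min\{\nu a_T^2,1/3\}$. Finally, the Cauchy--Schwarz inequality gives
\[
N_\eta(\psi)\le(n+1)^{T|S|^2}\sum_{\cal Z}N_\eta(\psi1_{\cal Z}).
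\]
This proves the proposition with $d=T|S|^2+1$.
\end{proof}

\section{Proofs of Section~\ref{eq}}\label{app-eq}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $\eta=C(\log n)/n$, with $C$ to be chosen. A {\em departure} is an action different from the one prescribed by $\chi$. Let $P$ be the joint law of the states, blind sets, and seeds when nobody departs, and let $E$ be its expectation. Player $i$'s {\em view} $w_{it}$ consists of his states and signals through period $t$. It is a function of $(B_i,Z_{-B_i},\omega_i)$.

The set $B_i$ has the law of $B$ conditioned on $i\notin B$, an event of probability at least $1/2$. By Jensen's inequality, every function $\psi$ of $Z$ satisfies
\begin{equation}\label{view}
E\big[(E[\psi\mid w_{it}])^2\big]\le2N_\eta(\psi).
\end{equation}

{\em Step 1: best replies.} By Assumptions~\ref{a1} and~\ref{a2}, the law of the states, blind sets, and seeds has the same support under all strategy profiles. A history is thus a view of positive $P$-probability together with any sequence of own past actions. Given the rivals' strategies $\beta_{-i}$, Bayes' rule determines player $i$'s belief at each history, and the belief is continuous in $\beta_{-i}$.

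The value of taking a given action at a history, and continuing optimally, is therefore continuous in $\beta_{-i}$. Let $\Phi(\beta)$ be the set of profiles that use only actions of maximal value at all histories. The correspondence $\Phi$ has nonempty convex values and a closed graph. A fixed point is optimal from every history, and its beliefs are consistent by their continuity. It is thus a sequential equilibrium.

{\em Step 2: when following $\chi$ is optimal.} Take $\Delta>0$ with $Q_t(s,x)\le v_t(s)-\Delta$ whenever $x\ne\chi_t(s)$. Define
\[
e_t(s,x,\tau)=f_t(s,x,\tau)+\sum_{s'}g_t(s,x,\tau|s')v_{t+1}(s')-Q_t(s,x).
\]
Let $\bar e>0$ bound all the $|e_t|$. Choose $\delta\in(0,1)$ so that $|e_t|\le\Delta/(8T)$ when $\|\tau-\tau_t\|\le2\delta$. Let $G$ be the event $\max_t\|\theta_t-\sigma_t\|\le\delta$. By Lemma~\ref{lln}, $P(G^c)\le e^{-an}$ for some $a>0$.

Call it a {\em failure} for player $i$ if $G^c$ occurs or some rival ever departs. Without a failure, $\|\tau_{-i,u}-\tau_u\|\le2\delta$ for all $u$, once $n$ is large. By telescoping, his expected payoff from a period-$t$ history onward is $v_t(s_{it})$ plus the conditional expectation of
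\[
\sum_{u\ge t}\big[Q_u(s_{iu},x_{iu})-v_u(s_{iu})+e_u(s_{iu},x_{iu},\tau_{-i,u})\big].
\]
Suppose failure has conditional probability at most $\Delta/(8T\bar e)$ under each of his continuation strategies. Following $\chi$ then yields at least $v_t(s_{it})-\Delta/4$. Any continuation that starts with a departure yields at most $v_t(s_{it})-3\Delta/4$. So $\chi_t(s_{it})$ is his only optimal action.

{\em Step 3: the influence of one player.} A change in player $i$'s action multiplies each of his own positive transition probabilities by at most $1/\gamma$. It multiplies each rival's by at most $1+O(1/n)$. Hence there is a constant $\Lambda$ such that, when his rivals follow $\chi$ and he uses any strategy, the law of the states, blind sets, and seeds is at most $\Lambda P$. Fix $\epsilon\in(0,1)$ with
\[
\frac{(1+\Lambda)\epsilon}{1-\epsilon}\le\frac{\Delta}{8T\bar e}.
\]

{\em Step 4: an invariant set of profiles.} For a profile $\beta$, let $D_{jt}$ be the probability that $\beta_j$ departs at view $w_{jt}$, given that player $j$ has not departed earlier. We regard $D_{jt}$ as a random variable under $P$. Put
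\[
p_t=n^{2(t-T)}e^{-an},\qquad {\cal C}=\{\beta:\ ED_{jt}\le p_t\text{ for all $j$ and $t$}\}.
\]
The set ${\cal C}$ is nonempty, compact, and convex. We show that $\Phi(\beta)\subseteq{\cal C}$ for $\beta\in{\cal C}$.

Fix $i$ and $t$, and let player $i$ follow $\chi$ before period $t$ while his rivals use $\beta$. Define
\[
R=1_{G^c}+\sum_{j\ne i}\sum_{u=1}^TE[D_{ju}\mid Z].
\]
Then $0\le R\le nT$ and $ER\le nTe^{-an}$. For $j\ne i$, the pair $(B_j,\omega_j)$ is independent of $(Z,B_i,\omega_i)$ under $P$. Consequently,
\[
E[R\mid w_{it}]=P(G^c\mid w_{it})+\sum_{j\ne i}\sum_uE[D_{ju}\mid w_{it}].
\]

For a value $w$ of $w_{it}$, let $F(w)$ be the actual probability that $w$ occurs and some rival departs before $t$. A path on which no rival has yet departed has the probability it would have if the rivals followed $\chi$, multiplied by factors $1-D_{ju}$. Splitting according to the first departure gives three bounds.
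\begin{itemize}
\item[(a)] $\sum_wF(w)\le n\sum_{u<t}p_u\le Tp_t/n$.
\item[(b)] The actual probability of $w$ is at least $P(w)(1-E[R\mid w])$.
\item[(c)] Under any continuation of player $i$, the probability that both $w$ and a failure occur is at most $F(w)+\Lambda P(w)E[R\mid w]$.
\end{itemize}
The second term in (c) comes from Step 3. It covers a first departure by a rival in some period $u\ge t$, and also the occurrence of $G^c$ with no such departure.

Call $w$ {\em safe} if $F(w)\le\epsilon P(w)$ and $E[R\mid w]\le\epsilon$. By (b), (c), and Step 2, every best reply follows $\chi$ at a safe view, when the player has followed it so far. Now use (a), Markov's inequality, (\ref{view}), and Proposition~\ref{expand} with $\psi=R/(nT)$. They give
\[
P(w_{it}\text{ is not safe})\le\frac{Tp_t}{\epsilon n}+\frac{2(nT)^2}{\epsilon^2}\,n^{d-cC}e^{-an}.
\]
With $C=(d+2T+1)/c$, the right side is $O(p_t/n)$. It is at most $p_t$ for large $n$, uniformly in the scheme. Hence $\Phi(\beta)\subseteq{\cal C}$.

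Kakutani's theorem gives a fixed point in ${\cal C}$. Under it, the probability of any departure is at most $n\sum_tp_t\le nTe^{-an}$. We may take $a_0=a/2$.

{\em Step 5: one period.} Let $T=1$ and $\eta=C/n$. Keep ${\cal C}$, and use instead
\[
R=1_{G^c}+\frac1{n-1}\sum_{j\ne i}E[D_{j1}\mid Z].
\]
If $G$ holds and at most a share $\delta/4$ of the rivals depart, then $\|\tau_{-i,1}-\tau_1\|\le2\delta$ for large $n$. Given $w$, the complementary event has probability at most $4E[R\mid w]/\delta$. So for a small constant $\epsilon$, the argument of Step 2 makes $\chi$ uniquely optimal whenever $E[R\mid w]\le\epsilon$. Applying (\ref{view}) and Lemma~\ref{hyper} to $R/2$, we find
\[
P\big(E[R\mid w_{i1}]>\epsilon\big)\le8\epsilon^{-2}e^{-\nu aC}p_1 .
\]
This is at most $p_1$ for large $C$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
Take small numbers $b,\zeta>0$. We define an auxiliary game with $2T$ periods and state space $S\times X$. Its actions, called {\em plans}, form the set $X\cup\{*\}$. In every period, plan $*$ earns a bonus $b$. The second state component is initially a fixed $x_0$.

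In period $2t-1$, a player moves from $(s,\cdot)$ to $(s,x)$. With probability $\zeta$, the realized action $x$ is uniform on $X$. Otherwise it equals his plan, or is drawn from $\chi_t(s|\cdot)$ if the plan is $*$. In period $2t$, a player in state $(s,x)$ earns $f_t(s,x,\tau)$ and moves to $(s',x_0)$ with probability $g_t(s,x,\tau|s')$. Here $\tau$ is the distribution of his rivals' auxiliary states.

The auxiliary game satisfies Assumptions~\ref{a1} and~\ref{a2}. The original signals, delivered in odd periods, form a state-based scheme for it. Always choosing $*$ amounts to the policy $\chi^\zeta$ that mixes $\chi$ with the uniform action. As $\zeta\to0$, the NG environments and values of $\chi^\zeta$ converge to those of $\chi$. So for fixed $b$ and small $\zeta$, always choosing $*$ is a strict auxiliary NG equilibrium. Take the equilibrium supplied by Theorem~\ref{main}.

Let $\beta_i$ assign to each original history the conditional law of player $i$'s realized action. Plans are private, and they affect states and signals only through realized actions. By Kuhn's theorem, $\beta$ induces the same law of states, signals, and realized actions as the auxiliary equilibrium. It is completely mixed. Theorem~\ref{main} and Lemma~\ref{lln}, applied to the auxiliary game, give (ii) when $\zeta$ is small and $n$ is large.

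For (i), fix an original history $h$ of player $i$ and a continuation strategy $\xi$. In the auxiliary game, let him deviate as soon as $h$ occurs, drawing his plans from $\xi$ applied to his realized history. This deviation is not profitable. It forfeits at most $2Tb$ in bonuses, and its realized actions differ from its plans with conditional probability at most $T\zeta$. If $\bar f$ bounds the absolute total payoff, the conditional gain from $\xi$ in the original game is thus at most $2Tb+2\bar fT\zeta$. Choose first $b$ and then $\zeta$ to make this at most $\epsilon$.
\end{proof}

Finally, consider uniformly drawn blind sets of a fixed size $k$. Apart from independence, their law entered the proofs only through (\ref{view}). The quantity $E[(E[\psi\mid B_i,Z_{-B_i}])^2]$ is nonincreasing in the size of a uniform $B_i$. A blind set at rate $\eta\le k/(2n)$ has at most $k$ members with probability at least $1/2$. Hence (\ref{view}) holds with $4$ in place of $2$, and the proofs go through.

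\section{Proofs of Section~\ref{cond}}

Symbols introduced in this appendix are local to it. We use optimality only at histories of positive probability, so the arguments apply to all Nash equilibria.

\begin{proof}[Proof of Theorem~\ref{sharp}(i)]
Use the game (\ref{one}) with $L=3/\kappa$, where $\kappa=Ce^{-C}/5$. If nobody attacks in the NG, then $V=0$, so this is a strict equilibrium.

Call player $i$ {\em well informed} if $|B_i|\le1$. We show that well-informed players attack, by induction on the number $z$ of zero states they see, their own included. If $z\le n/4$, the player knows that $V\ge1/5$. Since $L>5$, he attacks.

Now let $z>n/4$. With conditional probability at least $1/2$, the total number of zeros is $z$. In that case, each rival's blind set consists of exactly one player in state zero with probability at least $(z-1)\eta(1-\eta)^{n-2}\ge\kappa$. Such a rival is well informed and sees $z-1$ zeros, so he attacks. The player therefore expects $V$ to be at least $\kappa/2$, and he attacks too.

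Each rival is well informed with probability at least $\kappa$, whatever a player sees. So everyone attacks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(ii)]
A scheme at one rate is also a scheme at lower rates, so we may assume $C\ge100$. Put
\[
\eta=\frac{C\log n}{n},\quad n'=\lfloor n/2\rfloor,\quad N=\lfloor n^{1/4}\rfloor,\quad
\lambda=\frac{\eta n'}{2},\quad w=\lceil\sqrt\lambda\rceil,\quad \delta=\frac1{20\sqrt C}.
\]
Consider a $\Bin(K,\eta)$ variable with $K\in[n'/4,n']$. Its mean $\mu$ lies in $[\lambda/2,2\lambda]$. By Chernoff's bound, it falls outside $[\mu/2,2\mu]$ with probability $o(1/n)$. By the central limit theorem, there is an absolute constant $\kappa\in(0,1)$ such that, for large $n$, each block of $w$ consecutive integers within $10w$ of $\mu$ has probability at least $\kappa$. Put $\rho=\kappa/13$ and $L=100/\rho$. All error terms below are uniform over equilibria, players, and histories.

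{\em The game.} A state is a pair of bits $(a,b)$, initially uniform. The payoffs are
\[
f_1=x\Big[\frac{16}{\delta}\big|\tau(a=1)-\tfrac12\big|-1-b\Big],\qquad
f_2=2La\,V(\tau)+x\big[L\,V(\tau)-1\big],
\]
where $V(\tau)=\tau(x=1)+(\tau(a=1)-1/4)^+$. A player's second-period bits $(a',b')$ are drawn independently, with
\[
\Pr(a'=1)=\frac14+\frac x2,\qquad \Pr(b'=1)=\frac14+\frac{\tau(b=1,x=1)}{100}.
\]
Both assumptions hold. If nobody attacks in the NG, then $V(\tau_2)=0$ and an attack in either period loses at least $1$. So this is a strict equilibrium.

{\em The scheme.} Split the players into a group $I$ of size $n'$, a group $H$ of size $N$, and the remaining group $J$, with $|J|\ge n/3$. Let $K$ count the members of $I$ with $a=1$, and let $m$ count the members of $H$ with $b'=1$. Players in $I$ and $H$ receive no signals.

For $i\in J$, let $Y_i$ count the members of $I\setminus B_i$ with $a=1$. Let $W_i$ be $m$ plus a private fair bit if $B_i\cap H=\emptyset$, and blank otherwise. A blank has probability $o(1)$. Divide $\{0,\dots,n'\}$ into {\em cells} according to $\lfloor y/w\rfloor$. Player $i$ learns the cell of $Y_i$ in period 1, and the pair $(Y_i,W_i)$ in period 2.

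Given $K$, the $Y_i$ are independent and $K-Y_i\sim\Bin(K,\eta)$. Conversely, given $Y_i=y$,
\begin{equation}\label{post}
K-y\sim\Bin\big(n'-y,\ \eta/(1+\eta)\big).
\end{equation}

Fix a Nash equilibrium. From now on $P$ and $E$ refer to it, and $V$ denotes $V(\cdot)$ at the second-period empirical distribution. Leaving out one player changes $V$ by $O(1/n)$. We derive a contradiction from the hypothesis
\begin{equation}\label{hyp}
EV\le1/(8L).
\end{equation}
It is convenient to add an outside observer with signals $Y=K-\Bin(K,\eta)$ and $W=m+\text{a fair bit}$. Given $(K,m)$, these are drawn independently of each other and of the play. Call a pair $(K,m)$ {\em tense} if $E[V\mid K,m]\ge\rho$.

{\em Step 1: first-period incentives.} One player's product $bx$ changes the success probability of each rival's $b'$ by $O(1/n)$. By Pinsker's inequality, it changes their joint law by $O(n^{-1/2})$ in total variation. His own $a'$ is seen by no rival and, given his action, is independent of everything else. So his first-period action changes the best attainable value of the last term of $f_2$ by $o(1)$. His gain from attacking in period 1 is therefore
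\[
E\Big[\frac{16}{\delta}\big|\bar A-\tfrac12\big|+LV\ \Big|\ \text{his history}\Big]-1-b+o(1),
\]
where $\bar A$ is the initial share of players with $a=1$. For a player in $I\cup H$, each history has probability $1/4$. By (\ref{hyp}), his gain is at most $-1/2+o(1)$, so he does not attack in period 1.

For a player in $J$ who sees cell $c$, the gain is $\Gamma(c)-1-b+o(1)$, where
\[
\Gamma(c)=E\Big[\frac{16}{\delta}\big|\bar A-\tfrac12\big|+LV\ \Big|\ Y\in c\Big].
\]
Call $c$ {\em warm} if $\Gamma(c)\ge3/2$, and {\em hot} if $\Gamma(c)\ge3$. Players in $J$ with $b=0$ attack at every warm cell. Those with $b=1$ attack only at warm cells, and they do attack at every hot cell.

Call a cell {\em outer} if it contains a $y$ with $|y-n'/2|\ge\delta n'/2$. By (\ref{post}), $E[\bar A\mid Y=y]-1/2=(y-n'/2)/n+o(1)$. So every outer cell has $\Gamma\ge4-o(1)$ and is hot.

{\em Step 2: the trace left by attackers.} Let $D$ count the first-period attackers with $b=1$, and put $\phi(K)=E[D/n\mid K]$. Then $\phi(K)=E[h(Y)\mid K]$ for a function $h$ with values in $[0,1]$. This function vanishes outside warm cells and is at least $1/6$ on hot cells.

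Given $K$, Hoeffding's inequality shows that $|D/n-\phi(K)|\le n^{-1/3}$ except with probability $o(4^{-N})$. Also $Nn^{-1/3}\to0$. Hence, uniformly in $K$ and $m$,
\begin{equation}\label{lik}
P(m\mid K)=(1+o(1))\binom Nm p(K)^m(1-p(K))^{N-m},\qquad p(K)=\frac14+\frac{\phi(K)}{100}.
\end{equation}
In particular, $P(m\mid K)\ge4^{-N}/2$.

Suppose $Y$ falls in a warm cell with probability at least $\kappa$ given $K$. Given $K$, the bits $a'$ are independent, and their average mean is at least $1/4+\kappa/12$. Their average falls short of this bound by any fixed amount with probability $o(4^{-N})$. So $(K,m)$ is tense for every $m$. Since outer cells are hot, we conclude that
\begin{equation}\label{calm}
(K,m)\text{ not tense}\ \Longrightarrow\ |K-n'/2|\le\delta n'\ \text{ and }\ P(Y\text{ in a warm cell}\mid K)<\kappa .
\end{equation}

{\em Step 3: two properties of $\phi$.} Let $K\in[n'/4,n']$ and $\mu=\eta K$. Write $\Poi_\mu$ for the Poisson probabilities. Uniformly for $|K'-K|\le w$ and $j=O(\log n)$,
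\[
P(Y=K'-j\mid K')=(1+o(1))\Poi_\mu(j).
\]
For $j\in[\mu/2,2\mu]$, neighboring Poisson probabilities differ by a factor of at most $2+o(1)$. With the Chernoff bound, this gives
\begin{equation}\label{slow}
\phi(K')\le3\phi(K)+1/n\qquad\text{for adjacent }K,K'\in[n'/4,n'].
\end{equation}
We also claim that
\begin{equation}\label{grow}
(K,m)\text{ not tense and }\phi(K)\ge n^{-1/10}\ \Longrightarrow\ \max\{\phi(K-w),\phi(K+w)\}\ge2\phi(K).
\end{equation}
Indeed, by (\ref{calm}) and the definition of $\kappa$, we have $h(K-j)=0$ whenever $|j-\mu|\le9w$. For $j\in[\mu/2,\mu-9w)$,
\[
\frac{\Poi_\mu(j+w)}{\Poi_\mu(j)}\ge\Big(1+\frac{8w}{\mu}\Big)^w\ge1+\frac{8w^2}{\mu}\ge5 .
\]
For $j\in(\mu+9w,2\mu]$, the same bound holds for $\Poi_\mu(j-w)/\Poi_\mu(j)$. Summing against $h(K-j)$ gives $\phi(K-w)+\phi(K+w)\ge(5-o(1))(\phi(K)-1/n)$. This proves (\ref{grow}).

{\em Step 4: second-period beliefs.} Fix $i\in J$. Let $\omega$ list all his rivals' states, signals, and actions; it determines $K$ and $m$. He affects $\omega$ only through his first-period product $bx$. Let $\pi_0$ and $\pi_1$ be the laws of $\omega$ when this product is set to $0$ and to $1$. Switching the product changes the probability of each rival's $b'$ by a factor within $1\pm0.04/(n-1)$. So $\pi_0$, $\pi_1$, and the equilibrium law of $\omega$ are pointwise within a factor $2$ of one another.

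Take a second-period history of player $i$ with $Y_i=y$ and a nonblank $W_i=\ell$. His posterior on $\omega$ is proportional to
\[
\pi_{bx}(\omega)\,P(Y=y\mid K)\,P(W=\ell\mid m)\,P(b'_i\mid\omega).
\]
The last factor lies in $[1/4,3/4]$. His posterior is thus at least $1/12$ of the outside observer's. Since $L\rho/60>1$,
\begin{equation}\label{attack}
E[V\mid Y=y,W=\ell]\ge\rho/5\ \Longrightarrow\ \text{he attacks in period 2}.
\end{equation}
The same comparison gives $P(Y_i=y\mid K,m)\le2P(Y=y\mid K)$.

{\em Step 5: contagion in the second period.} Put $z(m)=10(m/N-1/4)$. We claim that
\begin{equation}\label{tense}
\phi(K)\ge n^{-1/10}\ \text{ and }\ n^{-1/10}\le z(m)\le2\ \Longrightarrow\ (K,m)\text{ is tense}.
\end{equation}
Suppose not. Among the pairs that are not tense and have $z(m)\le2$, choose $(K,m)$ to maximize $u=\min\{\phi(K),z(m)\}$. Then $n^{-1/10}\le u\le1$. Put $m^*=m+1$ if $z(m)\le3/2$, and $m^*=m-1$ otherwise. In both cases $u<z(m^*)\le2$.

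Let $\ell=\max\{m,m^*\}$, and take any $y$ with $K-y\in[\mu/2,2\mu]$, where $\mu=\eta K$. Given $Y=y$ and $W=\ell$, the observer's posterior on pairs $(K',m')$ is proportional to
\[
r(K')P(m'\mid K'),\qquad m'\in\{m,m^*\}.
\]
Here $r$ is the unimodal law (\ref{post}), and it is supported in $[n'/4,n']$ by (\ref{calm}). By (\ref{grow}), some $K^+\in\{K-w,K+w\}$ has $\phi(K^+)\ge2u$. Since $0\le K^+-y\le5\lambda$, we have $r(K^+)\ge e^{-O(\lambda)}=n^{-O(1)}$.

Consider a $K'$ in the support of $r$ with $\phi(K')\le u$. By (\ref{slow}), some $K''$ between $K'$ and $K^+$ has $2u\le\phi(K'')\le7u$. By unimodality,
\[
r(K'')\ge\min\{r(K'),r(K^+)\}\ge n^{-O(1)}r(K').
\]
Both values of $m'$ satisfy $m'/N\ge1/4+u/10$. On the interval $[p(K'),p(K'')]$, the binomial log-likelihood in (\ref{lik}) therefore has derivative
\[
\frac{N(m'/N-p)}{p(1-p)}\ge\frac{12Nu}{100}.
\]
The interval has length at least $u/100$. Hence
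\[
P(m'\mid K'')\ge(1-o(1))\,e^{Nu^2/1000}\,P(m'\mid K'),\qquad Nu^2\ge n^{1/20}/2 .
\]
Summing over $K'$, we see that the posterior probability of $\phi(K')\le u$ is $o(1)$.

Next, $m/N\in[0.25,0.45]$ and $p(K')\in[0.25,0.26]$. So (\ref{lik}) gives $P(m^*\mid K')\ge P(m\mid K')/3$ for every $K'$. The observer thus assigns probability at least $1/5$ to the pairs $(K',m^*)$ with $\phi(K')>u$. All these pairs are tense, by the maximality of $u$. By (\ref{attack}), every player in $J$ with signals $(y,\ell)$ attacks.

Given $(K,m)$, each player in $J$ has $K-Y_i\in[\mu/2,2\mu]$ and $W_i=\ell$ with probability $1/2-o(1)$. Therefore $E[V\mid K,m]\ge1/6-o(1)>\rho$. This contradicts the choice of $(K,m)$ and proves (\ref{tense}).

{\em Step 6: contagion in the first period.} Let $c$ be a cell that is not outer, and suppose the next higher cell is hot. Fix $y\in c$, so that $y+w$ is in a hot cell. By (\ref{post}), given $Y=y$, both $K-y$ and $\mu=\eta K$ are within $2\delta\lambda$ of $\lambda$ with probability $1-o(1)$. In that case $j=K-y-w$ satisfies $|j-\mu|\le5\delta\lambda$. Stirling's formula gives
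\[
\Poi_\mu(j)\ge\frac{e^{-(j-\mu)^2/\mu}}{e\sqrt j},\qquad \frac{(j-\mu)^2}{\mu}\le50\delta^2\lambda\le\frac{\log n}{32}.
\]
Consequently $\phi(K)\ge P(Y=y+w\mid K)/6\ge n^{-1/20}$ for large $n$.

By (\ref{lik}), given such a $K$, we have $|z(m)-\phi(K)/10|\le n^{-1/9}$ with probability $1-o(1)$. The pair $(K,m)$ is then tense by (\ref{tense}). Thus $E[V\mid Y=y]\ge\rho/2$ for each $y\in c$. So $\Gamma(c)\ge50$, and $c$ is hot.

By downward induction, all cells are hot. All of $J$ then attacks in period 1, which gives $EV\ge1/6$ and contradicts (\ref{hyp}).

Hence $EV>1/(8L)$ in every Nash equilibrium. If $A_t$ is the share of attackers in period $t$, then $EV\le EA_2+EA_1/2+O(n^{-1/2})$. So $E[A_1+A_2]\ge1/(9L)$ for large $n$, and we may take $c_0=1/(18L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{iff}]
Sufficiency is Theorem~\ref{main}. If the stated condition fails, then for some $C$ and infinitely many $n$ we have $\eta_n\le C/n$, respectively $\eta_n\le C(\log n)/n$. The schemes of Theorem~\ref{sharp} are then schemes at rate $\eta_n$. For $T>2$, append periods with payoff $-x$, uniform transitions, and no signals.
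\end{proof}

\section{Proofs of Section~\ref{stationary}}

\begin{proof}[Proof of Theorem~\ref{stat}]
A state is a pair of bits $(a,b)$. The next bits are drawn independently, with $\Pr(a'=1)=1/4+x/2$ and $\Pr(b'=1)=1/2$. Initially, the bits are independent with means $1/4$ and $1/2$. Put $L=20/(1-\eta)$ and
\[
f=\frac{2L}{\alpha}\,a\,V(\tau)+x\big[L\,V(\tau)-1\big],\qquad V(\tau)=\tau(x=1)+\big(\tau(b=1)-\tfrac12\big)^+ .
\]
If nobody attacks in the NG, the initial distribution is invariant and $V=0$. So this is a strict stationary equilibrium.

Choose $t^*$ with $2^{-t^*}\le((1-\eta)/2)^{n-1}$; then $t^*\ge n-1$. Signals are sent only in period $t^*$. Let $\ell$ be the number of consecutive initial periods in which player 1 has $b=1$, capped at $t^*$. Let $E_i$ be the event that $B_i$ is empty and all of player $i$'s rivals have $b=1$ in period $t^*$. A player $i\ne1$ with $1\notin B_i$ receives the signal $t^*+1$ on $E_i$, and otherwise $\ell$ plus a private fair bit. All other players receive a blank.

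Signals involve no $a$-bits. So a player's actions affect neither his rivals' behavior nor what he learns about them. Write $V_t=V(\tau_{-i,t})$. Up to a term that he cannot influence, player $i$'s total payoff is
\[
\sum_t\alpha^{t-1}E\big[x_{it}(LV_t+LV_{t+1}-1)\big].
\]
In a Nash equilibrium, he thus attacks at every history of positive probability at which the conditional expectation of $V_t+V_{t+1}$ exceeds $1/L$.

We show by downward induction on the signal that every player with a nonblank signal attacks in period $t^*$. We have $P(E_i)\ge2^{-t^*}=P(\ell=t^*)$. So a player with signal $t^*+1$ assigns probability at least $1/2$ to $E_i$, on which $V_{t^*}\ge1/2$. He attacks.

Now consider a signal $y\le t^*$. We have $P(\ell=y)\ge P(\ell=y-1)/2$, and $E_i$ has probability at most $2^{-(n-2)}$ given $\ell$ and $B_i$. For large $n$, the player therefore assigns probability at least $1/4$ to $\ell=y$. In that case each rival other than player 1 has a signal above $y$ with probability at least $(1-\eta)/2$, and then attacks. The player expects $V_{t^*}$ to be at least $(1-\eta)/16>1/L$, so he attacks too.

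Each rival other than player 1 has a nonblank signal with probability $1-\eta$, whatever player $i$ knows. Hence everyone expects $V_{t^*}$ to be at least $(1-\eta)/2$, and everyone attacks in period $t^*$. Finally, if everyone attacks in period $t+1$, then $V_{t+1}\ge1$ and everyone attacks in period $t$. Backward induction completes the proof.
\end{proof}

\end{document}
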